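# Worst-case and smoothed complexity of the iterative convolution thresholding method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many steps the iterative convolution thresholding method (ICTM) takes before it stops. The method is known to terminate, and in practice it does so very quickly. We show that no polynomial bound holds, even for the two-phase Chan–Vese model with the Gaussian kernel. There are $N\times N$ gray images on which the ICTM takes $2^{N^c}$ steps, and predicting its output is PSPACE-hard under nonuniform reductions. We also show that this behavior is unstable. After an inverse polynomial random perturbation of the fidelity terms, the expected number of steps is polynomial, for any number of phases and for all initial guesses at once.

## 1. Introduction

Many problems in imaging and optimal design ask for a partition that minimizes a fidelity term plus a perimeter. The ICTM [19, 20] represents the phases by indicator functions and alternates a Gaussian convolution, a pointwise thresholding and an update of state variables. It descends from the MBO scheme [14] and its variational interpretation by Esedoglu and Otto [7].

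We take $\sqrt{2\tau}$ as the unit of length, so that the heat kernel $G_\tau$ is a multiple of $\Gamma(x)=e^{-|x|^2/2}$. On a set $P\subset\mathbb R^d$ of $p$ pixels, the discrete problem is
$$
\min_{u\in\mathcal C,\ \theta\in\mathcal S}\Phi(u,\theta):=h(\theta)+\sum_{i=1}^n\sum_{x}u_i(x)f_{i,x}(\theta)+\mu\sum_{i=1}^n\sum_{x,y}(1-u_i(x))\Gamma(x-y)u_i(y), \tag{1.1}
$$
where $\mathcal C=\{u:\ u_i(x)\in\{0,1\},\ \sum_iu_i(x)=1\}$. The basic example is the two-phase Chan–Vese model [4] for an image $I:P\to[0,1]$. Here $P$ is an $N\times N$ grid of spacing $1/\sigma$, and
$$
n=2,\qquad h=0,\qquad f_{i,x}(\theta)=(\theta_i-I(x))^2,\qquad \mu=\lambda/(2\pi\sigma^2). \tag{1.2}
$$
Thus $\sigma$ is the kernel width in pixels. For an image on the unit square, $\sigma=N\sqrt{2\tau}$.

Wang, Zeng and Zhang [21] proved that the thresholding loop terminates and that, under nondegeneracy conditions, the limits are local minimizers. Their segmentation experiments stop within twenty iterations. However, their termination argument rests on the finiteness of $\mathcal C$ and gives only the bound $n^p$. The MBO scheme on graphs also terminates [9]. Recent convergence theorems for related thresholding schemes in the continuum [3, 8] require a large volume constraint or a start near a local minimizer. None of these results decides whether the ICTM is a polynomial time algorithm.

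We show that it is not. For the model (1.2) and every $\sigma$ between $N^\gamma$ and $N^{1-\gamma}$, some image requires $2^{N^c}$ steps (Theorem 1). Predicting the final label of one pixel is PSPACE-hard (Theorem 2), although for fixed $\theta$ a global minimizer is given by one minimum cut [11]. In the opposite direction, (1.1) has polynomial smoothed complexity in the sense of [16] (Theorem 3).

The closest lower bounds concern symmetric threshold networks [10, 15] and the $k$-means method [18]. Those constructions choose the weights, or the positions of the points, freely and over exponentially many scales. In (1.2) the points form a regular grid and the weights are prescribed, positive and translation invariant. We recover the missing scales from oscillating patterns on concentric rings, which the Gaussian damps at different exponential rates. The main work is to realize these patterns by binary pixels that obey the thresholding rule. To our knowledge, no superpolynomial lower bound was known for Gaussian thresholding on a grid.

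Section 2 describes the algorithm. Section 3 contains the complexity results, and Section 4 applies the upper bound to segmentation models. Section 5 discusses what remains open.

## 2. Algorithmic framework

A *thresholding step* at $(u,\theta)$ assigns each pixel $x$ to a phase $i$ minimizing
$$
\nabla_{i,x}\Phi(u,\theta)=f_{i,x}(\theta)+\mu\sum_y\Gamma(x-y)(1-2u_i(y)).
$$
A *run* is a sequence $(u^k,\theta^k)$ in which $u^{k+1}$ comes from a thresholding step at $(u^k,\theta^k)$ and $\Phi(u^{k+1},\theta^{k+1})\le\Phi(u^{k+1},\theta^k)$. Its *length* is the number of $k$ with $u^{k+1}\ne u^k$. Since $\theta^{k+1}=\theta^k$ is allowed, this covers the usual ICTM and Algorithms 3 and 4 of [21].

Write $|g|_\Gamma^2=\sum_{x,y}g(x)\Gamma(x-y)g(y)\geq 0$. The following identity is standard [7].

**Lemma 1.** *Suppose that a step from $u$ to $u^+$ moves each pixel $x\in S$ from phase $a(x)$ to phase $a'(x)$, and moves no other pixel. Then*
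$$
\Phi(u,\theta)-\Phi(u^+,\theta)=\sum_{x\in S}D_x(u,\theta)+\mu\sum_i|u_i^+-u_i|_\Gamma^2,
$$
*where $D_x=\nabla_{a(x),x}\Phi-\nabla_{a'(x),x}\Phi\ge0$.*

*Proof.* Expand the quadratic function $\Phi(\cdot,\theta)$ at $u$. ∎

For (1.2) we write $u=u_1$ and $K_{xy}=\Gamma(x-y)/(2\pi\sigma^2)$. Apart from ties, the step is
$$
u^+(x)=1\iff(\theta_1-\theta_2)\Big(I(x)-\frac{\theta_1+\theta_2}2\Big)+\lambda K(2u-1)(x)>0. \tag{2.1}
$$
In a *Chan–Vese run*, $\theta^0$ consists of the means of $I$ over the two phases of $u^0$. Each later $\theta^k$ either equals $\theta^{k-1}$ or consists of the means for $u^k$.

By Poisson summation, the eigenvalues of $K$ are at least $e^{-\pi^2\sigma^2}$. For $\sigma\ge1\ge\lambda$, Lemma 1 therefore bounds the length by $O(pe^{\pi^2\sigma^2}/\lambda)$. This is exponential once the kernel is resolved by a power of $N$ pixels.

## 3. Complexity results

We consider worst-case images first and randomly perturbed data second. The two parts are independent, and auxiliary notation is local to each.

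### 3.1. Complexity analysis for the worst case

We introduce a class of automata, show that they can count and evaluate quantified formulas, and then simulate each of them by (2.1).

#### 3.1.1. Threshold chains

A *threshold chain of size $m$* has $J\le m$ layers with the following structure.

- Each layer has a list of at most $m$ *switches*. These are nonzero vectors in $\mathbb Z^2$ of length at most $m$, with repetitions allowed.
- Each layer has at most $m$ *states*. A state $s$ is a set of switches, and $Y(s)$ is their sum. The empty set is a state, and distinct states of a layer have distinct sums.
- A *window* of layer $i$ is a tuple $c=(c_{i-2},c_{i-1},c_i,c_{i+1})$ of states of the indicated layers. Nonexistent layers are always empty. Each layer has a set of *admissible* windows, and a rule giving its next state $c^+$ for each of them.

All layers start empty and are updated simultaneously, and only admissible windows may occur. For a switch $v$ of layer $i$, put
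$$
\operatorname{key}_v(c)=\big(v\cdot Y(c_{i-1}),\ v\cdot Y(c_i),\ v\cdot Y(c_{i-2}),\ v\cdot Y(c_{i+1})\big).
$$
We require, for admissible windows $c,\tilde c$, that
$$
v\in c^+\setminus\tilde c^{\,+}\quad\Longrightarrow\quad\operatorname{key}_v(c)>\operatorname{key}_v(\tilde c)\ \text{ lexicographically.} \tag{3.1}
$$
Below, an integer state $s$ means the set of the first $s$ switches.

The next lemma uses a chain in which each unit restarts the following one twice, in the spirit of [18].

**Lemma 2.** *For $q\ge2$ there is a threshold chain of size $3q$ whose last layer has states $0,1,2$, has two switches equal to the same coordinate unit vector, and behaves as follows. It visits state $1$ once for each $y\in\{0,1\}^q$, in binary order with $y_1$ least significant. After the visit for $y$, it spends $6j-1$ steps in state $2$ and returns to $0$, where $j$ is the least index with $y_j=0$. After the last visit it stays in state $2$, and the chain becomes stationary.*

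*Proof.* Let $e_0,e_1,\dots$ alternate between the two coordinate unit vectors. For $1\le l\le q$, layer $3l-2$ is a *counter* with states $0,\dots,5$ and switches $2e_{l-1}+\epsilon_je_l$, where $\epsilon=(1,1,-2,1,1)$. Hence $Y(s)=2se_{l-1}+(s\bmod3)e_l$. Layers $3l-1$ and $3l$ are *relays* with states $0,1,2$ and switches $e_l,e_l$.

Let $s_i$ be the state of layer $i$, and call the layer *full* if $s_i$ is maximal. Put $o_i=s_i\bmod3$ and $o_0=o_{-1}=1$. The rule for layer $i$ is:

- If $o_{i-1}=0$, it becomes empty. If $o_{i-1}=2$, it becomes full.
- If $o_{i-1}=1$, its state increases by one, unless it is full or waiting. It is *waiting* if $o_i=1$, $i<3q$ and layer $i+1$ is not full.

At all times, $o_i=1$ implies $o_{i-1}=1$. Indeed, suppose that $i\geq2$ and $o_i=1$ after a step. Before the step, $o_{i-1}=1$ and layer $i$ was not full. By induction $o_{i-2}=1$, so layer $i-1$ waited. Accordingly, we call a window admissible unless $o_{i-1}=1\ne o_{i-2}$.

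For a switch $v$ of layer $i$, direct computation gives the following whenever the layers involved exist. The first entry of the key is a positive multiple of $o_{i-1}$. The second is strictly increasing in $s_i$, because any two switches of a layer have positive inner product. The third depends only on $o_{i-2}$. For switches number $2$ and $5$, the fourth is strictly increasing in $s_{i+1}$.

Let $v\in c^+\setminus\tilde c^{\,+}$ be switch number $j$. Then $o_{i-1}(c)\ge1\ge o_{i-1}(\tilde c)$. If both equal $1$, then $c_i\ge j-1\ge\tilde c_i$. If these are equal too, then $j\in\{2,5\}$, both windows have $o_{i-2}=1$, and layer $i+1$ is full in $c$ but not in $\tilde c$. This proves (3.1).

Initially a wave of ones travels down the chain. Whenever $o_{3q}=1$, all $o_i$ equal $1$. At such a time, let $y_j=0$ or $1$ according as the $j$-th counter from the end is in state $1$ or $4$. The last layer becomes full at the next time, say $k$, and the preceding layers become full one per step. If $j$ is least with $y_j=0$, the $j$-th counter instead enters states $2,3,4$ at times $k+3j-1$, $k+3j$, $k+3j+1$. It sends down a wave of zeros followed by a wave of ones. The zeros reach the last layer at time $k+6j-1$, and the next visit has $y$ increased by one. If all $y_j=1$, every layer becomes and remains full. ∎

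One-way arrays of automata can evaluate quantified formulas [5]. We need a version that respects (3.1).

**Lemma 3.** *Let $\forall y_q\exists y_{q-1}\cdots\forall y_2\exists y_1F$ be a formula of length at most $n_0$, with $F$ in conjunctive normal form. One can construct in polynomial time a threshold chain of size $O(n_0)$ that becomes stationary. The final window of its last layer is one of two known windows, according to the truth of the formula. Its layers come from a list of polynomially many types depending only on $n_0$.*

*Proof.* All windows of the layers added below are admissible. Let $e$ be the switch vector of the last layer in Lemma 2. Append a *timer* with $6q$ switches $e$. Its state $T$ increases by one, up to $6q$, when the preceding state is $2$, and becomes $0$ otherwise. The first two key entries give (3.1).

A *stage* reads a stream of symbols $a\in\{0,\dots,A\}$ and holds a bit $r$, initially $0$. It clears, keeps or sets $r$ according to a given function $\kappa(a)\in\{-1,0,1\}$. It then outputs a given function $g(2a+r)\in\{0,\dots,A\}$. If the input layer has sum $ae$, and $e'$ is the other coordinate vector, a stage is realized with a delay by five layers:

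| Layer | State | Switches |
|---|---|---|
| 1 | $a$ | $e+(\kappa(j)-\kappa(j-1))e'$ for $1\le j\le A$ |
| 2 | $(a,r)$, with sum $ae+re'$ | $A$ copies of $e$ and one of $e'$ |
| 3 | $2a+r$ | $2A+1$ copies of $2e+e'$ |
| 4 | $2a+r$ | $Ae+(g(j)-g(j-1))e'$ for $1\le j\le2A+1$ |
| 5 | $g(2a+r)$ | $A$ copies of $e'$ |

For the switch $e'$ of layer 2, the first two key entries are $\kappa(a)-\kappa(0)$ and $r$, which gives (3.1). Every other switch is on exactly when its first key entry exceeds a fixed threshold. Stages can thus be concatenated.

Our symbols encode $T$ and two further bits, and the symbol $0$ has $T=0$. The first stage reads $T$ alone, and every stage passes $T$ on. In the round following the visit for $y$, the timer reaches $6j-4$ and $6j-1$ exactly when $y_1=\dots=y_{j-1}=1$. It reaches $6j$ exactly when also $y_j=1$.

For each occurrence of a variable $y_j$ in $F$, use a stage that sets its bit at $T=6j-1$ and clears it at $T=6j$. At $T=2$, this bit equals $y_j$. These stages update the two stream bits to record whether all earlier clauses hold and whether the current clause holds. The last of them therefore outputs $F_0:=F(y)$ at $T=2$.

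Put $F_j=\neg\exists y_jF_{j-1}$, so that $F_q$ is the given formula. Append $q$ more stages. The $j$-th sets its bit at $T=6j-4$ if the incoming value is true, clears it at $T=6j+3$, and outputs $T$ and $1-r$. Between clearings it reads exactly twice, for $y_j=0$ and $y_j=1$ with the same higher variables. By induction, for $j<q$ it outputs $F_j$ at $T=6j+2$, which is when the next stage reads. The last stage is never cleared, and eventually outputs the constant symbol encoding $(6q,F_q)$. Two further layers that copy this symbol complete the chain. ∎

#### 3.1.2. Analysis on the interaction of rings

Fix a chain of large size $m$. All asymptotic notation refers to $m\to\infty$, uniformly in the chain. Put
$$
R=m^4,\quad \Delta=8\sqrt{\log R},\quad b=e^{-\Delta^2/4}=R^{-16},\quad \nu=\big\lceil(3\Delta R^3/2)^{1/2}\big\rceil,
$$
and $\beta=\nu^2/(2R^3)=3\Delta/4+O(1/R)$. Layer $i$ will occupy the annulus
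$$
A_i=\{x\in\mathbb R^2:\ \big||x|-(R-i\Delta)\big|\le1/R\},
$$
whose area is $4\pi+o(1)$. In polar coordinates $(r,\vartheta)$, convolution with $\Gamma$ acts on the angular frequency $j$ through the positive kernel
$$
\kappa_j(r,r')=2\pi e^{-(r-r')^2/2}B_j(rr'),\qquad B_j(z)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{z(\cos t-1)}\cos jt\,dt,
$$
with respect to $r'dr'$. Here $e^zB_j(z)$ is the modified Bessel function.

**Lemma 4.** *Let $E_i=\kappa_\nu(R,R)b^{6i-1}$. For radii $r$ of $A_i$ and $r'$ of $A_{i+l}$,*
$$
\kappa_\nu(r,r')=(1+o(1))E_i\,b^{(l+1)(2l+1)},\qquad \partial_r\log\kappa_\nu=O(R),
$$
$$
e^{-2\beta R}\le E_i\le e^{-\beta R/2},\qquad \sum_{j\ge3\nu}\kappa_j(r,r')\le e^{-8\beta R}.
$$

*Proof.* By Bessel's equation, $y=z+zB_\nu'/B_\nu$ solves $zy'=S^2-y^2$, where $S=\sqrt{z^2+\nu^2}$. The power series gives $S-1<y<S$ for small $z>0$. These inequalities persist, because $y'<S'$ where $y=S$, and $y'>S'$ where $y=S-1$. Thus
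$$
\frac{\nu^2}{2z^2}-O\Big(\frac{\nu^4}{z^4}+\frac1z\Big)\le(\log B_\nu)'(z)\le\frac{\nu^2}{2z^2}. \tag{3.2}
$$
This gives the derivative bound. Write $r=R+t$ and $r'=R+t'$, with $t,t'=O(m\Delta)$. Integrating (3.2) from $R^2$ to $rr'$ gives
$$
\log\frac{\kappa_\nu(r,r')}{\kappa_\nu(R,R)}=-\frac{(t-t')^2}2+\beta(t+t')+o(1)=-\frac{\Delta^2}4(2l^2+3l+6i)+o(1).
$$

By dominated convergence, $\nu B_\nu(\nu^2)\to(2\pi e)^{-1/2}$. Integrating the upper bound in (3.2) from $R^2$ to $\nu^2$ therefore gives $B_\nu(R^2)\ge c\nu^{-1}e^{-\beta R}$. This implies the lower bound for $E_i$.

Finally, $\sum_{j\in\mathbb Z}B_j(z)e^{js}=e^{z(\cosh s-1)}$. Take $z=(1+o(1))R^2$ and $s=a\nu/z$ with $a\in\{1,3\}$. Then $\sum_{j\ge a\nu}B_j(z)\le e^{-(a^2+o(1))\beta R}$, which gives the two remaining bounds. ∎

For $l=-1,0,-2,1$, the exponent $(l+1)(2l+1)$ equals $0,1,3,6$. Otherwise it is at least $10$. This explains the order of the entries in the key.

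On $A_i$ define $\zeta_i=\min\{1,(\operatorname{dist}(\cdot,\partial A_i)/b-1)_+\}$, and extend it by zero. For $x\in A_i$ and a window $c$ of layer $i$, put $\mathbf e(x)=(\cos\nu\vartheta,\sin\nu\vartheta)$ and
$$
\Psi_c(x)=\sum_{j=i-2}^{i+1}\frac{Y(c_j)}{2E_i}\int\kappa_\nu(|x|,r')\zeta_j(r')r'dr',\qquad \varphi_c=\mathbf e\cdot\Psi_c .
$$
The coefficient of $Y(c_{i+l})$ is $(1+o(1))b^{(l+1)(2l+1)}$. Define a second cutoff by
$$
\chi_i=\min\Big\{1,\ \Big(b^{-8}\min_{c\ne\tilde c}|\varphi_c-\varphi_{\tilde c}|-1\Big)_+\Big\},
$$
where the windows range over the admissible ones.

For each switch $v$, choose an odd Lipschitz function $\psi_v$ on the unit circle. It is to be supported within angle $b^7$ of $\pm v/|v|$, nonnegative near $v/|v|$, and normalized by $\pi^{-1}\int\psi_v(e)\,e\,de=v$. A pair of symmetric tent functions will do. The density representing an admissible window is
$$
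a_c=\zeta_i\Big(\sum_{v\in c^+}\psi_v(\mathbf e)+b^{10}\chi_i\varphi_c\Big).
$$
The first term carries the next state. The second makes $a_c$ strictly increasing in $\varphi_c$ at most points, which leaves room for rounding. Call $x\in A_i$ *good* if $\zeta_i\chi_i(x)\ge1/2$, and *bad* otherwise.

**Lemma 5.** *The following hold for admissible windows.*

*(a) The functions $a_c$, $\varphi_c$ and $\zeta_i\chi_i$ have size and Lipschitz constant $R^{O(1)}$. The density $a_c$ is orthogonal to all polynomials of degree less than $\nu$. The set $\{x\in A_i:\zeta_i\chi_i<1\}$ has area $O(Rb)$.*

*(b) If $a_c(x)>a_{\tilde c}(x)$, then $\varphi_c(x)\ge\varphi_{\tilde c}(x)+b^8$. If $x$ is good and $c\ne\tilde c$, then $|a_c(x)-a_{\tilde c}(x)|\ge b^{18}/2$.*

*(c) Choose a window $c^{(j)}$ for each layer $j$, and let $c$ be the window of layer $i$ formed by the states $(c^{(j)})^+$. Then on $A_i$,*
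$$
\Gamma*\sum_ja_{c^{(j)}}=2E_i\big(\varphi_c+O(b^9)\big).
$$

*Proof.* (a) The size and Lipschitz bounds follow from Lemma 4. Rotation by $\pi/\nu$ changes the sign of $a_c$, so its angular frequencies are odd multiples of $\nu$. This gives the orthogonality.

Distinct states have distinct integer sums, of length at most $m^2$. Hence $|\Psi_c-\Psi_{\tilde c}|\ge b^6/2$ for $c\ne\tilde c$. On each circle, $|\varphi_c-\varphi_{\tilde c}|<2b^8$ therefore holds on a fraction $O(b^2)$ of the angles. There are at most $m^8=R^2$ pairs of windows, and $\{\zeta_i<1\}\cap A_i$ has area $O(Rb)$.

(b) If $v\in c^+\setminus\tilde c^{\,+}$, then (3.1) gives $v\cdot(\Psi_c-\Psi_{\tilde c})\ge b^6/2$. Where $\psi_v(\mathbf e)>0$, it follows that
$$
\varphi_c-\varphi_{\tilde c}\ge b^6/(2m)-O(m^2b^7)\ge b^8 .
$$
Likewise $\varphi_c-\varphi_{\tilde c}\le-b^8$ where $\psi_v(\mathbf e)<0$. So every nonzero term of $a_c-a_{\tilde c}$, including the one with $\chi_i$, has the sign of $\varphi_c-\varphi_{\tilde c}$ and occurs only where $|\varphi_c-\varphi_{\tilde c}|\ge b^8$. Both claims follow.

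(c) The component of $\psi_v(\mathbf e)$ with frequency $\nu$ is $\mathbf e\cdot v$. These components in layers $i-2,\dots,i+1$ contribute exactly $2E_i\varphi_c$. All other components of frequency $\nu$ contribute $O(m^2b^{10}E_i)$. Higher frequencies contribute $R^{O(1)}e^{-8\beta R}$. ∎

#### 3.1.3. Analysis on the rounding of the densities

The fields above are exponentially small, so ordinary rounding would destroy them. We round instead by adding stencils with many vanishing moments, an idea related to noise shaping in sigma-delta quantization [12]. The rounding must also preserve the order in Lemma 5(b) and stay inside the annulus.

Call the points of $L^{-1}\mathbb Z^2$ *sites*. Let $X_i$ be the set of sites in $A_i$ at distance at least $b/2$ from $\partial A_i$.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $R^{C_1}\le L\le2R^{C_1}$ and $M=\lceil L^5\rceil$. For the admissible windows $c$ of layer $i$ there are functions $w_c:X_i\to\mathbb Z$, with $\sum w_c=0$ and $|w_c|\le L^6$, such that:*

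*(a) If $w_c(x)>w_{\tilde c}(x)$, then $\varphi_c(x)\ge\varphi_{\tilde c}(x)+b^8$. Good sites exist, and at each of them the values $w_c(x)$ are distinct.*

*(b) For $|x|\le R$, we have $\big|\sum_yw_c(y)\Gamma(x-y)-ML^2\,\Gamma*a_c(x)\big|\le R^{-R/3}$.*

*Proof.* In this proof, exponents written $O(1)$ do not depend on $C_1$.

*Step 1: stencils.* We use two classical arguments (see [2]). Let $D=R^{5/2}$. The $2^{D+1}$ subsets of $\{0,\dots,D\}$ have at most $(D+2)^{R^2}$ different lists of power sums of orders $0,\dots,R-1$, so two lists coincide. After subtracting and shifting, we obtain
$$
H(z)=\sum_{j=0}^DH_jz^j,\qquad H_j\in\{0,\pm1\},\quad H_0=1,
$$
with a zero of order at least $R$ at $z=1$.

This order is at most $k=\lfloor R^{4/3}\rfloor$. Indeed, let $Q(j)=T_k(1+2(1-j)/D)$, with $T_k$ the Chebyshev polynomial. Then $|Q|\le1$ on $\{1,\dots,D\}$, while $Q(0)\ge\frac12(1+2/\sqrt D)^k>D$. Hence $\sum_jH_jQ(j)\ne0$.

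A *stencil* is a measure $\sum_jH_j\delta_{x+jz}$, with $x,z\in L^{-1}\mathbb Z^2$ and $0<D|z|\le1$. It has total mass zero. By Fourier inversion, directional derivatives of $\Gamma$ of order $R$ are bounded by $(2^RR!)^{1/2}$. By Taylor's formula, the convolution of a stencil with $\Gamma$ is therefore bounded by
$$
(D+1)(2^R/R!)^{1/2}=R^{-(1/2+o(1))R}. \tag{3.3}
$$

*Step 2: their span.* For every lattice cell meeting $\operatorname{supp}\zeta_i$, take the block of $3D^2\times3D^2$ sites with the same lower left corner. Let $X$ be the union of these blocks. For large $C_1$ we have $X\subset X_i$. Let $V\subset\mathbb R^X$ be the span of the stencils contained in $X$, and let $F\in V^\perp$.

On each block, $F$ satisfies the linear recurrence with polynomial $H$ in both coordinate directions. It therefore extends to a solution on the whole lattice, and such a solution is determined by its values on any $D\times D$ block. Since $\operatorname{supp}\zeta_i$ is connected, any two of our blocks are linked by unit shifts. So all of them give the same extension.

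Apply to this extension the recurrence operator with polynomial $H(z^l)$, in either direction, where $1\le l\le D+1$. The result is another solution that vanishes on a $D\times D$ block, hence everywhere. Thus $F$ satisfies the recurrences given by $\gcd_lH(z^l)$. If $z$ is a root of this polynomial, two of $z,\dots,z^{D+1}$ coincide, so $z$ is a root of unity of order at most $D$. Consequently
$$
F(x)=\sum_{\omega\in\Omega}Q_\omega(x)e^{2\pi \mathrm iL\omega\cdot x},\qquad\deg Q_\omega\le R^3, \tag{3.4}
$$
where $\Omega\subset[0,1)^2$ consists of the pairs of fractions with denominators at most $D$. By Step 1, moreover, $\deg Q_0\le2R^{4/3}<\nu$.

*Step 3: exact quadrature.* Now let $F$ be any function of the form (3.4), and put $\|F\|=\max_\omega\sup_{A_i}|Q_\omega|$. Let $f$ be Lipschitz and supported in $A_i$, and let $\omega\in\Omega-\Omega$. Summation over period blocks gives
$$
L^{-2}\sum_xf(x)e^{2\pi \mathrm iL\omega\cdot x}=\mathbf 1_{\omega=0}\int f+O\big(D^2\operatorname{Lip}(f)/L\big). \tag{3.5}
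$$

Every point of $A_i$ is the apex of a quarter disc of radius $1/(2R)$ contained in $A_i$. Markov's inequality along its two edges gives $|\nabla Q_\omega|=O(R^7)\|F\|$ on $A_i$. If $\omega_0$ attains $\|F\|$, then $|Q_{\omega_0}|\ge\|F\|/2$ on a set of area at least $cR^{-14}$. This is much larger than the exceptional area $O(R^{-15})$ in Lemma 5(a).

Multiply $F$ by $(2\zeta_i\chi_i-1)_+$ times the complex conjugate of its $\omega_0$ term, and apply (3.5). For large $C_1$ we obtain
$$
\|F\|\le R^{O(1)}L^{-2}\sum_{x\text{ good}}|F(x)|.
$$
Formula (3.5) also gives $|\int a_cQ_0-L^{-2}\sum a_cF|\le R^{O(1)}\|F\|/L$. By the Hahn–Banach theorem, we can therefore change $a_c$ at the good sites, by at most $R^{O(1)}/L$, into a function $\tilde a$ with
$$
L^{-2}\sum_x\tilde a(x)F(x)=\int a_cQ_0\qquad\text{for all }F\text{ of the form (3.4)}. \tag{3.6}
$$
These conditions are invariant under conjugation, so $\tilde a$ may be taken real. It is supported in $X$. Step 2 and Lemma 5(a) now show that $\tilde a\in V$.

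*Step 4: rounding.* Expand $M\tilde a$ in a basis of stencils, and round the coefficients down. This gives an integer function $w'$ with $|w'-M\tilde a|\le|X|=O(L^2)$.

By Lemma 5(a), $A_i$ contains $O(RbL^2)$ bad sites. Fix a bad site $x\in X$. There are at least $cL^2/(RD)^2=cR^{-7}L^2$ lattice vectors $z\neq0$ for which $x+Dz$ lies in the quarter disc at $x$. Only $O(DRbL^2)=O(R^{-12}L^2)$ of them make one of $x+z,\dots,x+Dz$ bad. So some stencil starts at $x$ and has all its other points good.

Add integer multiples of these stencils to $w'$ to obtain $w_c$ with $w_c=\lfloor Ma_c\rfloor$ at every bad site. Then $\sum w_c=0$, and $w_c-M\tilde a$ is a combination of stencils whose coefficients have absolute sum $O(L^4)$. In particular, $|w_c-Ma_c|\le Mb^{19}$ and $|w_c|\le L^6$ for large $C_1$. Statement (a) follows from Lemma 5(b), by this estimate at good sites and by monotonicity of the floor function at bad sites.

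For (b), replace $w_c$ by $M\tilde a$ using (3.3). Truncating the exponential series approximates $\Gamma(x-\cdot)$ on $A_i$ by a polynomial of degree at most $R^3$, with error at most $(4e/R)^{\lfloor R^3/2\rfloor}$. Apply (3.6) to this polynomial. ∎

#### 3.1.4. Construction of the image

**Proposition 1.** *There is an absolute integer $C_0$ such that the following holds for large $m$. Let $N\le2^m$ be even, $m^{C_0}\le\sigma\le Nm^{-C_0}$, and $0<\lambda\le1/4$. For every threshold chain of size $m$ there are an image $I$ and a partition $u^0$ such that every Chan–Vese run from $u^0$ has these properties:*

1. *No tie occurs.*
2. *The partition $u^{k+1}$ determines, and is determined by, the windows of the chain at time $k$.*
3. *We have $u^{k+1}\ne u^k$ until the chain is stationary.*

*Proof.* Put the origin at a central pixel. Choose an even integer $\ell$ such that $L=\sigma/\ell$ is as in Lemma 6. Divide the grid into cells of $\ell\times\ell$ pixels whose lower left pixels are the sites. Let $W=\lceil L^6\rceil$.

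*Step 1: clusters.* Put $s=2R^2$. Among the $s$-element subsets of $\{0,\dots,\ell-1\}$, at least
$$
(\ell/s)^s\ell^{-R^2}=(\sqrt\ell/s)^s
$$
share all power sums of order less than $R$. For large $C_0$, this exceeds $s!(2W)^s$. The sunflower lemma [6] says that any family of more than $s!(t-1)^s$ sets of size $s$ contains $t$ sets with a common pairwise intersection. Take $t=2W$ and remove that intersection. We obtain disjoint nonempty sets $U_j$, $-W<j\le W$, with equal power sums of orders $0,\dots,R-1$. Place a copy of each $U_j$ in the bottom row of every cell.

*Step 2: the initial partition.* Choose a binary pattern on one cell with exactly half of its entries equal to $1$, and with value $1$ on $U_j$ for $j\le0$ and $0$ on $U_j$ for $j>0$. Let $u^0$ repeat this pattern on all complete cells and equal $1$ on half of the leftover pixels.

The periodic extension of $2u^0-1$ has mean zero and period $1/L$. By Poisson summation, its discrete Gaussian average is $O(e^{-2\pi^2L^2})$. The complete cells cover the disc of radius $3R$. Hence
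$$
|K(2u^0-1)(x)|\le e^{-R^2}\qquad(|x|\le R). \tag{3.7}
$$

Call a pixel *active* if it lies in one of the sets $U_j$ in the cell of a site of $\bigcup_iX_i$. An integer function $w$ on these sites with $|w|\le W$ defines a partition $u[w]$. It equals $1$ on the copy of $U_j$ at $x$ exactly when $j\le w(x)$, and it agrees with $u^0$ on inactive pixels. Thus $u[0]=u^0$.

Let $c^{i,k}$ be the window of layer $i$ at time $k$. Put $w^0=0$, and $w^{k+1}=w_{c^{i,k}}$ on $X_i$. We shall arrange that $u^k=u[w^k]$.

*Step 3: the field.* The sets $U_j$ have equal moments. By the Taylor estimate used in (3.3), we may replace each of them by $U_1$ when computing $K(u[w^k]-u^0)$. The error is at most $\sigma^{-2}R^{-R/3}$. Points of a cell are within $2/L$ of its site, and $\varphi_c$ varies by $O(b^9)$ over this distance when $C_1$ is large. Therefore Lemma 6(b), Lemma 5(c) and (3.7) give
$$
K(2u[w^k]-1)(x')=Z_i\big(\varphi_{c^{i,k}}(x)+O(b^9)\big),\qquad Z_i=\frac{2|U_1|ML^2E_i}{\pi\sigma^2}, \tag{3.8}
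$$
for every pixel $x'$ in the cell of $x\in X_i$. The absolute errors are absorbed because $E_i\ge e^{-2\beta R}$, $\beta=O(\sqrt{\log R})$ and $\sigma\le2^m$. For $k=0$, formula (3.8) follows from (3.7), since all states are empty.

*Step 4: the gray levels.* By Lemma 6(a), for each $x\in X_i$ and each $j$ there is $t_{x,j}\in[-R,R]$ such that, for all admissible $c$,
$$
\varphi_c(x)-t_{x,j}\ge b^8/2\ \text{ if }w_c(x)\ge j,\qquad \varphi_c(x)-t_{x,j}\le-b^8/2\ \text{ otherwise.} \tag{3.9}
$$
Let $\alpha=1-o(1)$ be the fraction of inactive pixels. Set $I=u^0$ on the inactive pixels, and
$$
I=\tfrac12-\lambda Z_it_{x,j}/\alpha\qquad\text{on the copy of }U_j\text{ at }x\in X_i .
$$
The deviations from $1/2$ on the active pixels have absolute sum at most $e^{-\beta R/3}$. Change one inactive gray level by at most this amount, staying in $[0,1]$, so that $I$ has mean exactly $1/2$.

*Step 5: the run.* Since $\sum w^k=0$, each $u[w^k]$ has exactly $p/2$ ones. Its phase means therefore satisfy
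$$
\theta_1+\theta_2=1,\qquad\theta_1-\theta_2=\alpha+O(e^{-\beta R/3}).
$$
Suppose that $u^{k'}=u[w^{k'}]$ for all $k'\le k$. At an inactive pixel, the first term in (2.1) has modulus $1/2-o(1)$ and the second has modulus at most $1/4+o(1)$. Such a pixel keeps its label. On the copy of $U_j$ at $x\in X_i$, the expression in (2.1) equals
$$
\lambda Z_i\big(\varphi_{c^{i,k}}(x)-t_{x,j}+O(b^9)\big).
$$
By (3.9), there is no tie and $u^{k+1}=u[w^{k+1}]$. The values of $w^{k+1}$ at good sites determine the windows.

Finally, suppose that $u^{k+1}=u^k$. Then (3.8) at a good site of each annulus gives $c^{i,k+1}=c^{i,k}$ for all $i$, so the chain is stationary. ∎

**Theorem 1.** *For every $\gamma\in(0,1/2]$ there is $c>0$ with the following property. For all large even $N$, all $\sigma\in[N^\gamma,N^{1-\gamma}]$ and all $\lambda\in(0,1/4]$, there are an $N\times N$ gray image and an initial partition from which every Chan–Vese run has length at least $2^{N^c}$.*

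*Proof.* Apply Proposition 1 with $m=\lfloor N^{\gamma/C_0}\rfloor$ to the chain of Lemma 2 with $q=\lfloor m/3\rfloor$. This chain moves for at least $2^q$ steps. ∎

**Theorem 2.** *Let $\sigma=\sqrt N$ and $\lambda=1/4$. Given a rational image, an initial partition, a pixel and a phase, it is PSPACE-hard to decide whether the ICTM for (1.2) ends with that pixel in that phase. The reduction takes polynomial time and polynomial advice. In particular, the output of the ICTM cannot be computed in polynomial time unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

*Proof.* Deciding the formulas of Lemma 3 is PSPACE-complete [17]. Apply Proposition 1 to their chains, with a common size $m=O(n_0)$ and $N=4m^{2C_0}$. Before the adjustment of the mean, the gray levels may be rounded to $R^2$ binary digits, because $2^{-R^2}=o(Z_ib^9)$.

For fixed $m$, the active gray levels in $A_i$ depend only on $J$, $i$ and the types of layers $i-2,\dots,i+1$. They therefore fit in a table of polynomial size. By Lemma 6(a), some pixel in the last annulus distinguishes the two possible final windows. The advice consists of this table, of $u^0$, and of such a pixel and its label for each possible ending of the chain. The reduction assembles $I$ from the table and adjusts the mean by exact arithmetic. ∎

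### 3.2. Complexity analysis for the perturbed case

We return to the general problem (1.1). As in the smoothed analysis of $k$-means [1], we show that small energy decrements are unlikely. Here the kernel is not perturbed, so the noise must control the exponentially many fields that the partitions can produce.

For $\phi(x)=\int e^{\mathrm i\xi\cdot x}d\rho(\xi)$, with $\rho$ a complex measure, put $\|\phi\|_t=\int e^{t|\xi|^2}d|\rho|$. For $0<t\le1/4$,
$$
\sup|\phi|\le\|\phi\|_t,\quad\|1\|_t=1,\quad\|\Gamma(\cdot-y)\|_t\le2^{d/2},\quad\|\phi\psi\|_{t/2}\le\|\phi\|_t\|\psi\|_t .
$$

**Assumption 1.** The sets $P$ and $\mathcal S$ are deterministic. There are $q\in\mathbb N$, $t\in(0,1/4]$ and $\Xi\ge2$ such that:

(a) The numbers $p$, $n$, $\mu$, $1/\mu$ and $\sup_{\mathcal C\times\mathcal S}|\Phi|$ are at most $\Xi$. Distinct pixels are at distance at least $1/\Xi$.

(b) There are deterministic fields $\phi_i^\theta:\mathbb R^d\to\mathbb R^q$, whose components have $\|\cdot\|_t\le\Xi$, such that
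$$
|f_{i,x}(\theta)-f_{i,x}(\theta')|\le\Xi\,|\phi_i^\theta(x)-\phi_i^{\theta'}(x)|_\infty .
$$

(c) The families $(f_{i,x})_i$ are independent for different $x$. For fixed $\theta$, $x$ and $i\ne i'$, the variable $f_{i,x}(\theta)-f_{i',x}(\theta)$ has a density bounded by $\Xi$.

Part (c) is a probabilistic substitute for the exclusion of ties in [21, Assumption 2]. The next lemma shows that, if a signed sum of Gaussians nearly cancels, then smooth fields have few degrees of freedom on its centers.

**Lemma 7.** *Under Assumption 1(a), for each $j\ge1$ there is $C_j=C_j(d,t)\ge1$ with the following property. Let $S\subset P$ have $m\ge1$ points, let $\Lambda\ge\Xi$, and let $g\in\{\pm1\}^S$ satisfy $|g|_\Gamma\le\varepsilon\le\Lambda^{-C_j}$. Then $m\ge2^j$. Moreover, the set*
$$
\mathcal B=\{\phi|_S:\ \phi\text{ real},\ \|\phi\|_t\le1\}
$$
*can be split into at most $(3\Xi\Lambda)^{m/2^j}$ sets of diameter at most $6\Xi^2/\Lambda$.*

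*Proof.* In the first two steps, $t\in(0,1/4]$ is arbitrary and $C$ depends only on $d$.

*Step 1: cancellation.* Let $v=\sum_xg(x)\Gamma(\cdot-x)$. Positive definiteness gives $|v|\le\varepsilon$. Also $|v|\le\sum_x\Gamma(\cdot-x)$, so $\|v\|_{L^1}\le Cm\sqrt\varepsilon$. Taking Fourier transforms,
$$
\Big|\sum_xg(x)e^{\mathrm i\xi\cdot x}\Big|\le\min\{m,\ Cm\sqrt\varepsilon\,e^{|\xi|^2/2}\}\le Cm\varepsilon^te^{t|\xi|^2}.
$$
Therefore
$$
\Big|\sum_Sg\phi\Big|\le Cm\varepsilon^t\|\phi\|_t. \tag{3.10}
$$

*Step 2: doubling.* Call a space $V$ of real functions *$(t,\Lambda)$-determined* if $\|\phi\|_t\le\Lambda\max_S|\phi|$ on $V$. Such a space has dimension at most $m$. We claim that, if $V\neq0$ and $\varepsilon^t\le\Lambda^{-C}$, then some $(t/8,\Lambda^C)$-determined space has twice the dimension of $V$.

Choose $B\subset S$ with $|B|=\dim V$ that maximizes the modulus of the evaluation determinant. The corresponding Lagrange basis $(\phi_z)_{z\in B}$ is bounded by $1$ on $S$. Put
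$$
\psi=\sum_{z\in B}\phi_z^2\,\big(1-\Gamma(\cdot-z)\big).
$$
Then $\psi$ vanishes on $B$, and $\|\psi\|_{t/4}\le Cm\Lambda^2$.

Let $\phi\in V$ have $\max_S|\phi|=1$. Some $z\in B$ has $|\phi(z)|\ge1/m$. Apply (3.10), with $t/2$, to $\phi\phi_z$. This yields $y\in S\setminus B$ with $|\phi\phi_z(y)|\ge1/(2m^2)$. Hence
$$
|\psi\phi(y)|\ge\big(1-\Gamma(y-z)\big)|\phi\phi_z(y)|^2\ge\Xi^{-6}/16 .
$$

Now let $\phi,\phi'\in V$ satisfy $|\phi'+\psi\phi|\le1$ on $S$. Evaluation on $B$ gives $\max_S|\phi'|\le m$. The last display then gives $\max_S|\phi|\le16\Xi^6(m+1)$. So the sum $V+\psi V$ is direct and is $(t/8,\Lambda^C)$-determined, as claimed.

*Step 3: covering.* Iterate the claim $j$ times. For large $C_j$, every $(t,\Lambda)$-determined space has dimension at most $m/2^j$. The space of constants shows that $m\ge2^j$.

By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal B\subset2\sqrt m\,\mathcal E$. Lift its semi-axes of length at least $m/\Lambda$ to functions of norm at most $1$. These span a $(t,\Lambda)$-determined space, so their number $k$ is at most $m/2^j$. Every point of $\mathcal B$ lies within $2m^{3/2}/\Lambda$ of the span of these axes. The projection of $\mathcal B$ onto that span is covered by $(3\sqrt m\Lambda)^k$ balls of radius $1/\Lambda$. ∎

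**Theorem 3.** *Under Assumption 1, let $T$ be the supremum of the lengths of all runs. Then $\mathbb ET\le\Xi^C$, where $C$ depends only on $d$, $q$ and $t$. In particular, the initial guess, the tie breaking and the updates of $\theta$ may depend on the noise.*

*Proof.* Fix $j$ with $2^j\ge4(q+1)$. Let $\Lambda\ge\Xi$ and $\varepsilon=\Lambda^{-C_j}$. Call a step *slow* if it changes $u$ and lowers $\Phi$ by at most $\mu\varepsilon^2$. We bound the probability that a slow step exists at any $(u,\theta)$.

The *pattern* of a step is its set $S$ of moved pixels, with their old and new labels. There are at most $(pn^2)^m$ patterns with $|S|=m$. A pattern determines the functions $g_i=u_i^+-u_i$, whose supports $S_i$ satisfy $\sum_i|S_i|=2m$. By Lemma 1, a slow step has
$$
|g_i|_\Gamma\le\varepsilon\ \text{ for all }i,\qquad 0\le D_x(u,\theta)\le\Xi/\Lambda\ \text{ for all }x\in S.
$$

Fix a pattern that satisfies the first condition, which is deterministic. On each nonempty $S_i$, apply Lemma 7 to the $q$ components of $\phi_i^\theta$ and to $\mu\sum_y\Gamma(\cdot-y)(1-2u_i(y))$. All of these have norm at most $2^{d/2}\Xi^2$. This splits $\mathcal C\times\mathcal S$ into at most
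$$
(3\Xi\Lambda)^{2m(q+1)/2^j}\le(3\Xi\Lambda)^{m/2}
$$
deterministic classes. On each class, every $D_x$ with $x\in S$ varies by at most $\Xi^C/\Lambda$.

Choose one representative in each class. A slow step in that class forces $|D_x|\le\Xi^C/\Lambda$ at the representative, for all $x\in S$. By Assumption 1(c), and after enlarging $C$, this has probability at most $(\Xi^C/\Lambda)^m$.

Choose $j'$ with $m_0:=2^{j'}\ge16C_j$, and let $\Lambda$ exceed a large power of $\Xi$. Lemma 7, applied with $j'$ and $\Xi$, excludes $m<m_0$. Thus
$$
\mathbb P(\text{a slow step exists})\le\sum_{m\ge m_0}\big(\Xi^C\Lambda^{-1/2}\big)^m\le2\Lambda^{-m_0/4}\le2\varepsilon^4 .
$$
If no slow step exists, then $T\le2\Xi^2/\varepsilon^2$. Hence $\mathbb P(T>y)\le8\Xi^4/y^2$ for all $y\ge\Xi^C$, and integration proves the theorem. All exceptional sets lie in finite unions of measurable events, so the bound holds for the outer expectation if $T$ is not measurable. ∎

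### 3.3. Summary of the complexity results

1. In the worst case, the ICTM for the two-phase Chan–Vese model takes at least $2^{N^c}$ steps, however often the means are updated.
2. Its output is PSPACE-hard to predict, under nonuniform reductions.
3. With independent noise in the fidelity terms, the longest run has polynomial expected length. The exponent does not depend on the number of phases.

## 4. Applications

### 4.1. Application to the Chan–Vese model with a noisy image

Let the gray levels be independent, with values in $[0,1]$ and densities at most $1/s$. Let $\bar I$ be their mean. Consider runs in $\theta\in[0,1]^2$ whose initial guess improves on the one-phase segmentation, in the sense that
$$
\Phi(u^0,\theta^0)\le\sum_x(I(x)-\bar I)^2-\eta p .
$$
With $\bar\theta=(\theta_1+\theta_2)/2$, we have $\min_i(\theta_i-I)^2\ge(I-\bar\theta)^2-|\theta_1-\theta_2|$. Since the energy does not increase, such runs stay in $\mathcal S=\{|\theta_1-\theta_2|\ge\eta\}$. On this set, $f_{1,x}-f_{2,x}$ has density at most $1/(2\eta s)$. So Assumption 1 holds with the constant fields $\phi_i^\theta=\theta_i$. The expected length is polynomial in $N$, $\sigma^{\pm1}$, $\lambda^{\pm1}$, $1/s$ and $1/\eta$.

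The images of Theorem 1 satisfy this condition with $\eta=1/10$. Indeed, their variance is $1/4-o(1)$, while $\Phi(u^0,\theta^0)\le(\lambda/2+o(1))p$. Noise of amplitude $N^{-10}$ therefore makes their running time polynomial for fixed $\lambda$.

### 4.2. Application to multiphase and local intensity fitting models

For a fixed image, add to each $f_{i,x}$ an independent number uniform in $[0,s]$, drawn once before the iteration. This changes $\Phi$ by at most $ps$ and gives Assumption 1(c), with no condition on the initial guess.

For the multiphase Chan–Vese model with a fixed number of color channels, (b) holds with constant fields. For the local intensity fitting model [13], the fidelity depends on $\theta_i\in[0,1]^P$ only through $K'\theta_i$ and $K'\theta_i^2$, where $K'$ is a second Gaussian matrix. If its width is at least a fixed fraction of that of $K$, these two functions serve as the fields, with $q=2$ and a fixed $t$. In both cases, Theorem 3 gives a randomized ICTM with a polynomial expected number of label-changing steps on every image.

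## 5. Conclusion and discussions

We showed that the finite termination proved in [21] cannot be improved to a polynomial bound, even for the simplest segmentation model. An explanation of the observed speed must therefore use some property of the data or of the initial guess. Very small independent noise suffices for a polynomial bound.

Several questions remain. The exponents are not optimized, and Theorem 3 is far from the iteration counts seen in practice. The hard images use polynomially many bits per gray level, and we do not know the worst case for a fixed bit depth or for a fixed $\tau$ as $N\to\infty$. Finally, the advice in Theorem 2 contains objects found by the pigeonhole principle, and it would be interesting to have a uniform reduction.

## References

[1] D. Arthur, B. Manthey, H. Röglin. Smoothed analysis of the $k$-means method. *J. ACM* 58, 2011.

[2] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.

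[3] A. Chambolle, I. Mazari-Fouquer, Y. Privat. Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems. *Math. Ann.* 392, 2025.

[4] T. F. Chan, L. A. Vese. Active contours without edges. *IEEE Trans. Image Process.* 10, 2001.

[5] J. H. Chang, O. H. Ibarra, A. Vergis. On the power of one-way communication. *J. ACM* 35, 1988.

[6] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[7] S. Esedoglu, F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* 68, 2015.

[8] L. Ferreri, I. Mazari-Fouquer. Convergence of the thresholding scheme for energy minimisation. arXiv:2612.21713.

[9] Y. van Gennip, N. Guillen, B. Osting, A. L. Bertozzi. Mean curvature, threshold dynamics, and phase field theory on finite graphs. *Milan J. Math.* 82, 2014.

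[10] E. Goles, S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems* 3, 1989.

[11] D. M. Greig, B. T. Porteous, A. H. Seheult. Exact maximum a posteriori estimation for binary images. *J. Roy. Statist. Soc. B* 51, 1989.

[12] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[13] C. Li, C.-Y. Kao, J. C. Gore, Z. Ding. Minimization of region-scalable fitting energy for image segmentation. *IEEE Trans. Image Process.* 17, 2008.

[14] B. Merriman, J. K. Bence, S. Osher. Diffusion generated motion by mean curvature. UCLA CAM Report 92-18, 1992.

[15] A. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.

[16] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

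[17] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1973.

[18] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* 45, 2011.

[19] D. Wang, H. Li, X. Wei, X.-P. Wang. An efficient iterative thresholding method for image segmentation. *J. Comput. Phys.* 350, 2017.

[20] D. Wang, X.-P. Wang. The iterative convolution-thresholding method (ICTM) for image segmentation. *Pattern Recognition*, 108794, 2022.

[21] D. Wang, S. Zeng, J. Zhang. A modularized algorithmic framework for interface related optimization problems using characteristic functions. arXiv:2206.01876.
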